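# A Short Proof of Strong Convergence for Two Self-Adaptive Subgradient Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khunpanuk, Panyanak and Pakkaranang proved strong convergence of a Mann-type and a viscosity-type subgradient extragradient method with nonmonotone step sizes. We give one short proof of both theorems. The variational inequality is assumed solvable, and its operator is assumed Lipschitz continuous on a real Hilbert space, and pseudomonotone and weakly sequentially continuous on the feasible set. The proof uses a single recursive inequality, and only at those indices where the distance to the limit fails to contract. It needs no preliminary proof of boundedness, no division into monotone and nonmonotone cases, and no auxiliary lemma on real sequences. An example in the plane shows that Lipschitz continuity on the feasible set alone would not suffice.

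## 1. Introduction

This note simplifies the proof of the two main results, Theorems 8 and 9, of Khunpanuk, Panyanak and Pakkaranang [1]. Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$ is a mapping. We work under four conditions.

*Condition 1.* The set $\Omega$ of solutions of problem (VIP) below is nonempty.

*Condition 2.* $F$ is pseudomonotone on $C$:
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0\qquad(x,y\in C).$$

*Condition 3.* There is $L>0$ such that
$$\|F(u)-F(p)\|\le L\|u-p\|\qquad(u\in H,\ p\in C).$$

*Condition 4.* If $x_k\in C$ and $x_k\rightharpoonup x$, then $F(x_k)\rightharpoonup F(x)$. Here $\rightharpoonup$ denotes weak convergence.

The variational inequality problem is to
$$\text{find }x\in C\text{ such that }\langle F(x),y-x\rangle\ge0\text{ for all }y\in C.\tag{VIP}$$

Condition 3 holds whenever $F$ is Lipschitz continuous on $H$, which is the hypothesis used in the proofs of [1] (see (19) and the sentence before (43) there). The list of conditions in [1] displays the Lipschitz inequality only for pairs of points of $C$. Section 4 shows that both theorems would be false under that literal reading.

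Korpelevich's extragradient method [2] treats (VIP) with two projections onto $C$ per iteration. Censor, Gibali and Reich [3] replaced the second by a projection onto a half-space. Kraikaew and Saejung [4] obtained convergence in norm by adding a Halpern step, and Moudafi's viscosity step [5] serves the same purpose. The methods of [1] also avoid any knowledge of $L$. They use an adaptive step size of the kind in [6], which may increase by summable amounts as in [7].

The usual convergence proofs for such methods are long in two places.

The first is the passage to convergence in norm. In [1], each algorithm requires a proof of boundedness, two recursive inequalities, and two cases handled by the lemmas of Xu [8] and Maingé [9]. The shortest earlier treatments known to us replace the cases by a lemma of Saejung and Yotkaew [10] and retain the other steps. An example is the analysis of a related method by Tan and Qin [11]. One can also appeal to general theorems on sequences of quasinonexpansive mappings [12], which moves the work into the cited theorem.

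The second is the proof that weak limits of approximate solutions are solutions. The standard argument, found in Vuong [13] and in [1, 11, 14], perturbs a test point by vectors $\varepsilon_kF(x_k)/\|F(x_k)\|^2$ and then applies Minty's lemma. It must treat zeros of $F$ separately. It also uses pseudomonotonicity at points that need not lie in $C$.

This suggests the following question:

*Can both theorems be derived directly from one recursive inequality, using pseudomonotonicity only on $C$?*

We show that they can, under Conditions 1–4. At an index where the distance to the expected limit fails to contract by a prescribed factor, the recursion becomes the estimate (7) below. That estimate gives boundedness, vanishing residuals and the final contradiction. For weak limits, one fixed point on a segment in $C$ replaces the sequence of perturbations, and the same point proves Minty's lemma.

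Section 2 lists the textbook facts that we use. Section 3 contains the algorithm and the complete proof. Section 4 gives the example concerning Condition 3, on which the proof does not depend.

## 2. Preliminaries

Let $K\subset H$ be nonempty, closed and convex. The metric projection $P_K$ is nonexpansive and satisfies
$$\langle x-P_Kx,\ y-P_Kx\rangle\le0\qquad(x\in H,\ y\in K).\tag{1}$$
The function $\|\cdot\|^2$ is convex, and
$$2\langle x-z,y-z\rangle=\|x-z\|^2+\|y-z\|^2-\|x-y\|^2.\tag{2}$$
Closed convex sets are weakly closed, and every bounded sequence has a weakly convergent subsequence. A contraction of $H$ into itself has exactly one fixed point. These facts can be found in [15], and no other results are assumed.

## 3. Main Results

We write the two methods of [1] as one scheme.

**Algorithm A.**

*Step 0.* Choose $u_1\in H$, $\delta_1>0$, $\mu\in(0,1)$, and a contraction $g:H\to H$ with constant $\xi\in[0,1)$. Choose a number $a>0$ and sequences $\varphi_n\ge0$, $\psi_n\in(0,1)$ and $\beta_n$ with
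$$\sum_n\varphi_n<\infty,\qquad\psi_n\to0,\qquad\sum_n\psi_n=\infty,\qquad a\le\beta_n\le1-\psi_n.$$

*Step 1.* Put $p_n=P_C(u_n-\delta_nF(u_n))$. Stop if $p_n=u_n$.

*Step 2.* Put $q_n=P_{Z_n}(u_n-\delta_nF(p_n))$, where
$$Z_n=\{z\in H:\langle u_n-\delta_nF(u_n)-p_n,\ z-p_n\rangle\le0\}.$$

*Step 3.* Put $u_{n+1}=(1-\beta_n-\psi_n)u_n+\beta_nq_n+\psi_ng(u_n)$.

*Step 4.* With
$$r_n=\big(\|u_n-p_n\|^2+\|q_n-p_n\|^2\big)^{1/2},\qquad\sigma_n=\langle F(u_n)-F(p_n),q_n-p_n\rangle,$$
put
$$\delta_{n+1}=\begin{cases}\min\{\delta_n+\varphi_n,\ \mu r_n^2/(2\sigma_n)\}&\text{if }\sigma_n>0,\\ \delta_n+\varphi_n&\text{otherwise,}\end{cases}$$
and repeat from Step 1 with $n+1$ in place of $n$.

The Mann-type Algorithm 1 of [1] is obtained by taking $g=0$. The viscosity-type Algorithm 2 is obtained by taking $\beta_n=1-\psi_n$, which has a positive infimum because $\psi_n<1$ and $\psi_n\to0$.

Conditions 1–4 are in force in this section. If the algorithm stops, then $u_n\in\Omega$ by (1), so we assume in the proofs that it does not stop. The first two lemmas are known (compare [3] and [1, Lemmas 5 and 6]), and we prove them in full.

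**Lemma 1.** *The step sizes satisfy $\delta_n\ge m:=\min\{\delta_1,\mu/L\}$ and $\delta_n/\delta_{n+1}\to1$.*

*Proof.* Condition 3 gives $2\sigma_n\le2L\|u_n-p_n\|\|q_n-p_n\|\le Lr_n^2$, so $\delta_n\ge m$ by induction. The positive sequence $\delta_n+\sum_{k\ge n}\varphi_k$ is nonincreasing. Hence $\delta_n$ converges, and its limit is at least $m>0$. ∎

**Lemma 2.** *For every $x\in\Omega$,*
$$\|q_n-x\|^2\le\|u_n-x\|^2-\Big(1-\frac{\mu\delta_n}{\delta_{n+1}}\Big)r_n^2.$$

*Proof.* By (1), $x\in C\subset Z_n$. We have
$$\begin{aligned}
\langle u_n-\delta_nF(p_n)-q_n,\ x-q_n\rangle&\le0&&\text{by (1)},\\
\langle u_n-\delta_nF(u_n)-p_n,\ q_n-p_n\rangle&\le0&&\text{since }q_n\in Z_n,\\
\delta_n\langle F(p_n),x-p_n\rangle&\le0&&\text{by Condition 2}.
\end{aligned}$$
Their sum is $\langle u_n-q_n,x-q_n\rangle+\langle u_n-p_n,q_n-p_n\rangle\le\delta_n\sigma_n$. By (2), this says
$$\|q_n-x\|^2-\|u_n-x\|^2+r_n^2\le2\delta_n\sigma_n.$$
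Finally, $2\sigma_n\le\mu r_n^2/\delta_{n+1}$ by Step 4. ∎

Part (i) of the next lemma is Minty's lemma for pseudomonotone mappings [16]. Its classical proof, continued for three lines, also gives part (ii).

**Lemma 3.**

(i) *$\Omega=\{p\in C:\langle F(z),z-p\rangle\ge0\text{ for all }z\in C\}$. In particular, $\Omega$ is closed and convex.*

(ii) *If $x_k\in C$, $x_k\rightharpoonup p$, and $\liminf_k\langle F(x_k),y-x_k\rangle\ge0$ for every $y\in C$, then $p\in\Omega$.*

*Proof.* Condition 2 gives the inclusion $\subset$ in (i). Let $p\in C\setminus\Omega$, and choose $y\in C$ with $\langle F(p),y-p\rangle<0$. By continuity, the point $z=p+t(y-p)\in C$ satisfies $\langle F(z),y-p\rangle<0$ for some small $t\in(0,1)$. Since $z-p$ and $y-z$ are positive multiples of $y-p$,
$$\langle F(z),z-p\rangle<0,\qquad\langle F(p),y-z\rangle<0.\tag{3}$$
The first inequality completes the proof of (i).

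In (ii), $p\in C$ because $C$ is weakly closed. Suppose that $p\notin\Omega$, and take $y,z$ as in (3). For large $k$ we have $\langle F(z),z-x_k\rangle<0$, and so $\langle F(x_k),z-x_k\rangle<0$ by Condition 2. Using Condition 4, we obtain
$$\langle F(x_k),y-x_k\rangle<\langle F(x_k),y-z\rangle\longrightarrow\langle F(p),y-z\rangle<0,$$
contrary to the hypothesis. ∎

**Theorem 4.** *Under Conditions 1–4, Algorithm A either stops at a point of $\Omega$ or generates a sequence $\{u_n\}$ that converges in norm to the unique point $x^*\in\Omega$ with $x^*=P_\Omega(g(x^*))$.*

*Proof.* By Lemma 3(i), $P_\Omega\circ g$ is a well-defined contraction. Let $x^*$ be its fixed point, and put
$$w=g(x^*)-x^*,\qquad d_n=\|u_n-x^*\|,\qquad\kappa=\frac{1-\xi^2}{2},\qquad c=\frac{a(1-\mu)}2.$$
By (1),
$$\langle w,p-x^*\rangle\le0\qquad(p\in\Omega).\tag{4}$$
Step 3 can be written as
$$(u_{n+1}-x^*)-\psi_nw=(1-\beta_n-\psi_n)(u_n-x^*)+\beta_n(q_n-x^*)+\psi_n\big(g(u_n)-g(x^*)\big).$$
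Take squared norms. On the left, expand and discard $\psi_n^2\|w\|^2$. On the right, use convexity, Lemma 2 and $\|g(u_n)-g(x^*)\|\le\xi d_n$. By Lemma 1, $\beta_n(1-\mu\delta_n/\delta_{n+1})\ge c$ for all large $n$, and for these $n$ we get
$$d_{n+1}^2-2\psi_n\langle w,u_{n+1}-x^*\rangle\le(1-2\kappa\psi_n)d_n^2-cr_n^2.\tag{5}$$

Fix $\varepsilon>0$. We claim that there is $N$ such that
$$d_{n+1}^2\le\max\{\varepsilon,\ (1-\kappa\psi_n)d_n^2\}\qquad(n\ge N).\tag{6}$$
This proves the theorem. Indeed, induction gives $d_{n+1}^2\le\max\{\varepsilon,\ d_N^2\prod_{k=N}^n(1-\kappa\psi_k)\}$, and the product tends to $0$ because $\sum_k\psi_k=\infty$.

Suppose that the claim is false. Then there is an infinite set $S$ of indices at which (5) holds and the inequality in (6) fails. For $n\in S$,
$$(1-2\kappa\psi_n)d_n^2\le(1-\kappa\psi_n)^2d_n^2\le(1-\kappa\psi_n)d_{n+1}^2.$$
Inserting this in (5) and dividing by $\psi_n$ gives
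$$\kappa\varepsilon\ \le\ \kappa d_{n+1}^2+\frac{c\,r_n^2}{\psi_n}\ \le\ 2\langle w,u_{n+1}-x^*\rangle\qquad(n\in S).\tag{7}$$

All bounds and limits below are taken along $S$. By (7) and the Cauchy–Schwarz inequality, $d_{n+1}\le2\|w\|/\kappa$. The right side of (7) is therefore bounded, and so $r_n\to0$. Also $d_n^2\le2d_{n+1}^2$, since $1-\kappa\psi_n\ge1/2$. Thus $u_n$, $g(u_n)$ and $p_n$ are bounded, and Step 3 gives
$$\|u_{n+1}-p_n\|\le r_n+\psi_n\|g(u_n)-p_n\|\to0.$$
After passing to an infinite subset of $S$, we may assume that $p_n$ and $u_{n+1}$ converge weakly to the same point $p$. For each $y\in C$, (1), Condition 3 and Lemma 1 give
$$\langle F(p_n),y-p_n\rangle\ge\Big\langle F(p_n)-F(u_n)+\frac{u_n-p_n}{\delta_n},\ y-p_n\Big\rangle\ge-\Big(L+\frac1m\Big)r_n\|y-p_n\|\to0.$$
Hence $p\in\Omega$ by Lemma 3(ii). Passing to the limit in (7) yields $0<\kappa\varepsilon\le2\langle w,p-x^*\rangle$, which contradicts (4). ∎

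The choices $g=0$ and $\beta_n=1-\psi_n$ now give Theorems 8 and 9 of [1].

**Corollary 5.** *Under Conditions 1–4, every infinite sequence generated by Algorithm 1 of [1] converges in norm to the solution $P_\Omega(0)$ of least norm. Every infinite sequence generated by Algorithm 2 of [1] converges in norm to the solution $x^*=P_\Omega(g(x^*))$.*

**Remark 6.**

(i) The table compares the ingredients of the three proofs. The middle column concerns the related method of [11].

| Ingredient | Proof in [1] | Proof in [11], using [10] | Proof above |
|---|---|---|---|
| Boundedness | separate induction | separate induction | read from (7) where needed |
| Recursive estimates for $d_n^2$ | two per algorithm | two | one, namely (5) |
| Cited lemmas on real sequences | Xu and Maingé | Saejung–Yotkaew | none |
| Weak limits | perturbed test points and Minty's lemma | the same | one point on a segment |
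| Pseudomonotonicity outside $C$ | used, in (50) | assumed | not used |

(ii) Several ideas in the proof have earlier sources. Examining the indices at which the distance fails to decrease is Maingé's idea [9]. Iterating (6) is a simple form of the argument behind Xu's lemma [8]. Keeping a residual divided by $\psi_n$ in the recursion is also a known device in analyses of Halpern-type methods. The simplification here comes from testing against the factor $1-\kappa\psi_n$, which uses only half of the contraction available in (5). The other half remains as the term $\kappa d_{n+1}^2$ in (7), and supplies both boundedness and the contradiction.

## 4. An Illustration

The iterates $u_n$ may leave $C$, which is the usual reason for assuming Lipschitz continuity beyond $C$ (compare [14, Remark 3.3]). The next example shows that neither method of [1] need converge to a solution if Condition 3 is imposed only for $u,p\in C$.

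**Example 7.** Let $H=\mathbb R^2$, $C=\mathbb R\times\{1\}$ and
$$F(x,y)=\big(x-1+\sqrt{|1-y|},\ 0\big).$$
This mapping is continuous on $H$, and it is monotone and $1$-Lipschitz on $C$. The only solution is $(1,1)$. Take $u_1=(0,1)$, $\delta_1=1/2$, $\varphi_n=0$, $g=0$ and any $\mu\in(0,1)$. Take $\beta_n=1/2$ for the Mann-type method, or $\beta_n=1-\psi_n$ for the viscosity-type method. We shall choose $\psi_n\in(0,1/4]$.

Write $u_n=(1+s_n,1-e_n)$, and put $f_n=s_n+\sqrt{e_n}$ and $v_n=s_n-\delta_nf_n$. Direct calculation gives $p_n=(1+v_n,1)$, $q_n=(1+s_n-\delta_nv_n,1)$ and
$$e_{n+1}=(1-\beta_n-\psi_n)e_n+\psi_n,\qquad1+s_{n+1}=(1-\psi_n)(1+s_n)-\beta_n\delta_nv_n.\tag{8}$$
Thus $0<e_n\le1$ for $n\ge2$. Since also $p_1\ne u_1$, the algorithm never stops. The second recursion is equivalent to
$$s_{n+1}=\big[1-\psi_n-\beta_n\delta_n(1-\delta_n)\big]s_n+\beta_n\delta_n^2\sqrt{e_n}-\psi_n.$$
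As $\delta_n\le1/2$, induction gives $|s_n|\le1$, and hence $|v_n|\le1$. The inequality $2\delta_{n+1}\sigma_n\le\mu r_n^2$ from Step 4 reads
$$2\delta_{n+1}\delta_n(f_n-v_n)^2\le\mu\big[e_n^2+\delta_n^2f_n^2+\delta_n^2(f_n-v_n)^2\big].\tag{9}$$
The following two observations apply from any stage of the iteration onward.

(a) *Given $\eta>0$, holding $\psi_n$ at any sufficiently small constant $t>0$ eventually makes $\delta_n<\eta$.* Otherwise $\delta_n$ decreases to some $\delta\ge\eta$, while $\beta_n$ equals a constant $\beta\in[1/2,1-t]$. The recursions for $e_n$ and then $s_n$ are affine, with convergent coefficients and limiting slopes in $[0,1)$. So $e_n,s_n,f_n,v_n$ have limits $e,s,f,v$. By (8) and the definitions,
$$e=\frac t{\beta+t}\in[t,2t],\qquad|v|=\frac{t(1+s)}{\beta\delta}\le\frac{4t}\eta,\qquad(1-\delta)f=\sqrt e+v.$$
Hence $e/f$ and $v/f$ are $O(\sqrt t)$ as $t\to0$, with constants depending only on $\eta$. Passing to the limit in (9) and dividing by $\delta^2f^2$ gives $2\le2\mu+O(\sqrt t)$, which is false for small $t$.

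(b) *If $k\ge4$ and $\delta_n<k^{-2}$, holding $\psi_n=1/k$ makes $1+s_n\le1/2$ for all large $n$.* Indeed, (8) gives $1+s_{n+1}\le(1-1/k)(1+s_n)+k^{-2}$, so $\limsup_n(1+s_n)\le1/k$.

For $k=4,5,\dots$ in turn, first use (a), with some $t\le1/k$, until $\delta_n<k^{-2}$. Then hold $\psi_n=1/k$ for at least $k$ steps and until $1+s_n\le1/2$. The resulting sequence satisfies $\psi_n\to0$ and $\sum_n\psi_n=\infty$. However, the first coordinate of $u_n$ is at most $1/2$ infinitely often, so $u_n$ does not converge to $(1,1)$.

## 5. Conclusion

Under Conditions 1–4, both strong convergence theorems of [1] follow from three elementary lemmas and the single recursion (5). The argument covers all parameter sequences allowed in [1], and it uses pseudomonotonicity and weak sequential continuity only on the feasible set. By Example 7, the Lipschitz condition cannot be restricted to the feasible set in the same way.
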